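# A Capped Barzilai-Borwein Step Size with Global Linear Convergence for Logit-based Traffic Equilibrium Models with Monotone Lipschitz Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Du, Tan and Chen (2021) brought the Barzilai-Borwein (BB) step size into path-based algorithms for the stochastic user equilibrium (SUE) problem. Their convergence result needs a strongly monotone residual whose Lipschitz constant is less than 1.26 times its modulus. We remove both requirements by measuring the BB quotient with the entropy of the choice model and capping it with a bound built from earlier BB steps. The search direction is unchanged, and no line search or Lipschitz constant is needed. For the multinomial and cross-nested logit models with monotone, possibly asymmetric, $\ell$-Lipschitz costs ($\ell\ge1$, in a norm fixed by the model), the equilibrium gap converges linearly with factor $\ell^2/(1+\ell^2)$ from every positive feasible start. No step size rule along this direction can guarantee a smaller factor. If the costs are also continuously differentiable near the equilibrium, with a symmetric Jacobian there, the cap acts only finitely often. For the unmodified BB steps and a strongly monotone Lipschitz residual, we raise the admissible ratio from 1.26 to the sharp value $\sqrt2$ for the long step, and from 1.19 to 1.77 for the short step.

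**Keywords:** transportation; stochastic user equilibrium; Barzilai-Borwein step size; asymmetric costs; linear convergence

## 1. Introduction

The stochastic user equilibrium (SUE) describes the flows on a congested network whose users perceive travel costs with error (Sheffi, 1985). It is usually computed by loading the demand at the current costs and moving part of the way toward the loaded flows. The length of this move largely decides the speed of the algorithm. Du et al. (2021) chose it by the formulas of Barzilai and Borwein (1988). In their tests on the multinomial logit (MNL) and cross-nested logit (CNL) models, this was markedly faster than the Armijo rule and the self-regulated averaging of Liu et al. (2009).

The theory behind this performance is narrow. Propositions 5 and 6 of Du et al. (2021) treat an $\eta$-strongly monotone, $L$-Lipschitz residual. Their assumptions force $L/\eta<2^{1/4}$ for the short BB step and $L/\eta<2^{1/3}$ for the long one. He et al. (2012) also restrict these constants in their BB methods for variational inequalities. Some restriction or modification is unavoidable, since both steps can cycle on a two-link network. Moreover, the residual of an MNL model need not be monotone at all (Section 5).

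Other convergence results for related step sizes can be divided into three groups.

The first group concerns SUE itself. For the MNL model with separable costs, Bagchi and Boyles (2026) gave a globally convergent averaging rule with an asymptotic linear rate, and a locally quadratic Newton method.

The second group safeguards the BB step. La Cruz and Raydan (2003) used a line search. Burdakov et al. (2019) capped the step length by a constant, and proved convergence on strongly convex functions when that constant is small enough. Zhou et al. (2024) and Ou and Themelis (2024) gave adaptive safeguards without a line search, and Ou et al. (2025) gave an adaptive Bregman method. These results without a line search concern convex minimization, which excludes asymmetric costs.

The third group treats monotone problems by other updates, such as golden ratio and extragradient methods (Malitsky, 2020; Cen et al., 2021; Ou et al., 2026). These can have a better dependence on the Lipschitz constant, but they give up the standard SUE direction.

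This paper keeps that direction and develops a capped BB step size with three properties.

- **Global linear convergence.** For the MNL and CNL models with monotone Lipschitz costs, the scheme converges at an explicit linear rate, whatever the demand and dispersion levels (Proposition 3).
- **Optimal factor.** For every Lipschitz bound $\ell\ge1$, the linear factor is exactly the best that a step size rule along this direction can guarantee (Proposition 6).
- **Finitely many capped steps.** If the costs are continuously differentiable near the equilibrium and their Jacobian is symmetric there, the scheme eventually takes only uncapped BB steps (Proposition 5).

To our knowledge, this is the first BB scheme without a line search that is proved to converge for these models under all monotone Lipschitz costs.

Section 2 reviews the BB step size, and Section 3 puts the two models in a common form. Section 4 presents the algorithm and its convergence results. Section 5 gives the lower bound and two counterexamples. Section 6 treats general strongly monotone residuals, the unmodified BB steps and dynamic models. Section 7 concludes.

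## 2. Review of the BB Step Size Scheme

Let $F(f)$ be the flow obtained by stochastic network loading at the costs $c(f)$, and let $T(f)=f-F(f)$ be the residual. An equilibrium is a zero of $T$. We consider the iteration

$$f^{n+1}=f^n+\alpha_n\big(F(f^n)-f^n\big)=f^n-\alpha_nT(f^n).\tag{1}$$

Write $T^n=T(f^n)$, $s=f^{n+1}-f^n$ and $y=T^{n+1}-T^n$. The two BB choices of $\alpha_{n+1}$ are

$$\alpha^{\rm BB1}=\frac{s^{\mathsf T}y}{y^{\mathsf T}y},\qquad \alpha^{\rm BB2}=\frac{s^{\mathsf T}s}{s^{\mathsf T}y}.\tag{2}$$

We keep the labels of Du et al. (2021), so BB1 is the short step. Most of the optimization literature uses the opposite labels. Their analysis rests on the inequalities

$$(T(f')-T(f))^{\mathsf T}(f'-f)\ge\eta\|f'-f\|_2^2,\qquad \|T(f')-T(f)\|_2\le L\|f'-f\|_2,\tag{3}$$

with $\eta>0$. Our results for the logit models do not assume (3).

We use one result on linear problems, and only for the rate in Proposition 5.

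**Linear rate theorem** (Yang and Yuan, 2026, Corollary 1). *Let $S$ be self-adjoint and positive definite on a finite-dimensional inner product space, with condition number $\kappa$. Put $b(g)=\langle g,Sg\rangle/|Sg|^2$. Let $g_{k+1}=(I-\hat\alpha_kS)g_k$, where $\hat\alpha_0>0$ is arbitrary and $\hat\alpha_{k+1}=b(g_k)$ whenever $g_k\ne0$. Then $\limsup_k|g_k|^{1/k}\le(\kappa-1)/(\kappa+1)$.*

## 3. Two Logit-based SUE Models in a Common Form

### 3.1. The MNL and CNL models

Each origin-destination (O-D) pair $w$ has a demand $q_w>0$ and a fixed finite set of acyclic paths. Let $\theta>0$ be the dispersion parameter. In the MNL model the variables are the path flows, and the entropy term of Fisk (1980) is

$$h(f)=\frac1\theta\sum_{w,k}f^w_k\ln f^w_k .$$

In the CNL model the variables are the flows $f^w_{mk}$ on path $k$ in nest $m$, for all positive inclusion coefficients $\pi^w_{mk}$. Each variable carries the cost of its path. With nesting coefficient $0<\mu\le1$ and $f^w_m=\sum_kf^w_{mk}$, the entropy term of Prashker and Bekhor (1999) is

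$$h(f)=\frac\mu\theta\sum_{w,m,k}f^w_{mk}\ln\frac{f^w_{mk}}{(\pi^w_{mk})^{1/\mu}}+\frac{1-\mu}\theta\sum_{w,m}f^w_m\ln f^w_m .\tag{4}$$

Summing (1) over the nests gives the usual iteration for the path flows. For the MNL model we put $\mu=1$.

Let $X$ be the set of strictly positive flows that meet the demands. In both models, $F(f)$ minimizes $c(f)^{\mathsf T}u+h(u)$ over $u\in X$. On the space $V$ of vectors that sum to zero over each O-D pair, define

$$\|u\|^2=\frac\mu\theta\sum_w\frac{\|u^w\|_1^2}{q_w}.\tag{5}$$

The last term of (4) is convex. Hence the Cauchy-Schwarz inequality gives

$$u^{\mathsf T}\nabla^2h(f)u\ge\frac\mu\theta\sum_j\frac{u_j^2}{f_j}\ge\|u\|^2\qquad(f\in X,\ u\in V).$$

### 3.2. Assumptions and the equilibrium gap

The analysis uses only the following structure.

**Assumption 1.** *The set $X\subset\mathbb R^d$ is convex, and $V=\operatorname{span}(X-X)$ carries a norm $\|\cdot\|$. The function $h$ is $C^2$ on an open set containing $X$, and $u^{\mathsf T}\nabla^2h(f)u\ge\|u\|^2$ for $f\in X$ and $u\in V$. The mapping $F:X\to X$ has a fixed point $f^*$, and*

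$$[c(f)+\nabla h(F(f))]^{\mathsf T}u=0\qquad(f\in X,\ u\in V).\tag{6}$$

Put $\|p\|_*=\max\{p^{\mathsf T}u:u\in V,\ \|u\|\le1\}$. For $f,f'\in X$, write $\Delta f=f'-f$ and $\Delta c=c(f')-c(f)$.

**Assumption 2.** *The costs are monotone and Lipschitz: for some $\ell\ge1$ and all $f,f'\in X$, we have $\Delta c^{\mathsf T}\Delta f\ge0$ and $\|\Delta c\|_*\le\ell\|\Delta f\|$.*

The next assumption is optional and improves the rate.

**Assumption 3.** *The costs are cocoercive: $\|\Delta c\|_*^2\le\ell\,\Delta c^{\mathsf T}\Delta f$ for all $f,f'\in X$.*

Throughout, $\Lambda=\ell^2$ in general, and $\Lambda=\ell$ when Assumption 3 also holds.

Both logit models satisfy Assumption 1 when the costs are Lipschitz. Indeed, the costs then extend to the closure of $X$, and Brouwer's theorem gives $f^*$. Assumption 1 also covers the *Euclidean case* $h=\frac12\|\cdot\|_2^2$, $c=-F$. In that case Assumption 2 follows from (3) with $\eta\ge1$, which is the setting of Du et al. (2021).

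Suppose that for each pair $f,f'$ we have $\Delta c=\bar H\Delta f$, with $\bar H$ symmetric and $0\le u^{\mathsf T}\bar Hu\le\ell\|u\|^2$ on $V$. Then Assumptions 2 and 3 follow from the Cauchy-Schwarz inequality for $\bar H$. This covers monotone $\ell$-Lipschitz $C^1$ costs with a symmetric Jacobian.

It also covers separable nondecreasing link costs with Lipschitz constants $L_a$, for

$$\ell=\max\Big\{1,\ \frac{\theta}{2\mu}\max_k\sum_{a\in k}L_aQ_a\Big\},$$

where $Q_a$ is the total demand of the O-D pairs that have a path through link $a$. To check this, let $v_a^w$ be the change of flow on link $a$ caused by $u^w$. Then $|v^w_a|\le\frac12\|u^w\|_1$, and

$$u^{\mathsf T}\bar Hu\le\sum_aL_a\Big(\sum_wv_a^w\Big)^2\le\sum_w\frac{\|u^w\|_1}{2q_w}\sum_aL_aQ_a|v_a^w|\le\ell\|u\|^2 .$$

Define the Bregman distance and the equilibrium gap by

$$D(u,v)=h(u)-h(v)-\nabla h(v)^{\mathsf T}(u-v),\qquad G(f)=D(f,F(f)).$$

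Assumption 1 gives $D(u,v)\ge\frac12\|u-v\|^2$. In the MNL model, $G(f)=\theta^{-1}\sum_jf_j\ln(f_j/F_j(f))$. This gap is a known Lyapunov function for logit dynamics and related Frank-Wolfe methods (Hofbauer and Sandholm, 2007; Zhao and Zhu, 2021; Chen and Mazumdar, 2024).

By (6), $G(f)=\max_{u\in X}\{c(f)^{\mathsf T}(f-u)+h(f)-h(u)\}$. Taking $u=f^*$ and using monotonicity, we obtain

$$G(f)\ge c(f^*)^{\mathsf T}(f-f^*)+h(f)-h(f^*)=D(f,f^*)\ge\tfrac12\|f-f^*\|^2 .\tag{7}$$

In particular, the equilibrium is unique.

## 4. A Path-based Algorithm with the Capped BB Step Size

### 4.1. Implementation of the algorithm

Write $F^n=F(f^n)$, $c^n=c(f^n)$, $G_n=G(f^n)$ and $s^n=f^{n+1}-f^n$. After a step $\alpha_n\in(0,1]$, compute

$$\begin{aligned}
J_n&=(1-\alpha_n)h(f^n)+\alpha_nh(F^n)-h(f^{n+1}),\\
A_n&=\min\Big\{2\alpha_n^2G_n,\ \frac{2\alpha_n}{1-\alpha_n}J_n\Big\}\qquad(A_n=2G_n\text{ if }\alpha_n=1),\\
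C_n&=2D(F^n,F^{n+1}),\\
B_n&=\min\big\{(c^{n+1}-c^n)^{\mathsf T}s^n,\ \sqrt{A_nC_n}\big\}.
\end{aligned}$$

The *entropic BB step* is

$$\beta_{n+1}=\frac{A_n+B_n}{A_n+2B_n+C_n}.\tag{8}$$

In the Euclidean case, $A_n$, $B_n$ and $C_n$ are the entries of the Gram matrix of $s^n$ and $F^n-F^{n+1}$, so (8) is exactly BB1. For a general $h$, the two minima enforce inequalities that are automatic in the Euclidean case.

**Algorithm.** Capped BB algorithm

*Step 0: Initialization.* Choose $f^0\in X$ and $\alpha_0\in[\frac12,1]$. Perform the loading, and set $\tau_0=\frac12$, $E_0=G_0$ and $n=0$.

*Step 1: Convergence test.* Stop if $G_n$ is zero or within the tolerance.

*Step 2: Move and loading.* Compute $f^{n+1}$ by (1), and then $c^{n+1}$, $F^{n+1}$ and $G_{n+1}$.

*Step 3: Step size determination.* Compute $\beta_{n+1}$ by (8), and set

$$\tau_{n+1}=\min\{\tau_n,\beta_{n+1}\},\qquad E_{n+1}=(1-\tau_{n+1})E_n,$$

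$$\alpha_{n+1}=\min\Big\{\beta_{n+1},\sqrt{E_{n+1}/G_{n+1}}\Big\}.\tag{9}$$

The cap is read as $+\infty$ if $G_{n+1}=0$. Increase $n$ by one and go to Step 1.

An iteration needs one loading and a few passes over the flow vector. No trial point is rejected, and no link integral is evaluated. The cap is inactive whenever $G_n\le E_n$.

**Remark 1.** The global result allows $\beta_{n+1}$ in (9) to be replaced by any *trial step* in $[\tau_{n+1},1]$. In particular, either step in (2) may be used after projection onto this interval.

Capping the step length is an idea of Burdakov et al. (2019). Minima of earlier short BB steps appear in Frassoldati et al. (2008). The new elements here are the step (8), the rule for $E_n$, and Proposition 2, which links them.

### 4.2. Convergence results

Assumptions 1 and 2 hold throughout this subsection. In Propositions 1 and 2 we consider one step with $f^n\in X$, $G_n>0$ and $\alpha_n\in(0,1]$. In their proofs we drop the index $n$, mark the index $n+1$ by $+$, and write $\beta=\beta_{n+1}$ and $\Delta c=c^+-c$.

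**Proposition 1.** *We have $A_n>0$, $B_n\ge0$ and $1/(1+\Lambda)\le\beta_{n+1}\le1$.*

**Proof.** Let $\varphi(t)=h(f+t(F-f))$. Then

$$G=\int_0^1t\,\varphi''(t)\,dt,\qquad J=\int_0^1\min\{t(1-\alpha),\alpha(1-t)\}\,\varphi''(t)\,dt.\tag{10}$$

The two kernels have masses $\frac12$ and $\frac12\alpha(1-\alpha)$. Since $\varphi''\ge\|F-f\|^2$, we get $A\ge\|s\|^2>0$. Monotonicity gives $B\ge0$, and hence $\beta\le1$.

Put $\delta=\|F-F^+\|$. By (6),

$$D(F,F^+)+D(F^+,F)=\Delta c^{\mathsf T}(F-F^+)\le\|\Delta c\|_*\,\delta .$$

Since $D(F^+,F)\ge\delta^2/2$, it follows that

$$C\le2\|\Delta c\|_*\delta-\delta^2\le\|\Delta c\|_*^2\le\ell^2A .$$

Thus $B+C\le\ell^2(A+B)$.

Under Assumption 3 we also have $C\le\ell\,\Delta c^{\mathsf T}s$. From $C\le\ell^2A$ we get $C\le\ell\sqrt{AC}$, so $C\le\ell B$. Since $B\le\sqrt{AC}\le\ell A$, we obtain $B+C\le\ell(A+B)$.

In both cases, $1/\beta=1+(B+C)/(A+B)\le1+\Lambda$. This completes the proof.

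The next inequality contains no Lipschitz constant, and it holds even for a step that increases the gap.

**Proposition 2.** *For every $\sigma$ with $0<\sigma\le\min\{\alpha_n,\beta_{n+1}\}$,*

$$\sigma^2G_{n+1}\le(1-\sigma)\,\alpha_n^2G_n .\tag{11}$$

**Proof.** The three-point identity for $D$ reads

$$G^+=D(f^+,F)+D(F,F^+)+[\nabla h(F)-\nabla h(F^+)]^{\mathsf T}(f^+-F).$$

The function $D(\cdot,F)$ differs from $h$ by an affine function, so $D(f^+,F)=(1-\alpha)G-J$. Also $f^+-F=-\frac{1-\alpha}{\alpha}s$. Using (6), we find

$$G^+=(1-\alpha)G-J+\frac C2-\frac{1-\alpha}{\alpha}\,\Delta c^{\mathsf T}s .$$

By definition, $J\ge\frac{1-\alpha}{2\alpha}A$ and $\Delta c^{\mathsf T}s\ge B\ge0$. Therefore

$$\begin{aligned}
G^+&\le(1-\alpha)G+\frac12\Big[(A+2B+C)-\frac{A+2B}{\alpha}\Big]\\
&\le(1-\alpha)G+\frac{A+B}{2}\Big(\frac1\beta-\frac1\alpha\Big).
\end{aligned}\tag{12}$$

If $\alpha\le\beta$, then $G^+\le(1-\alpha)G$. This is (11) for $\sigma=\alpha$.

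If $\alpha>\beta$, put $r=\alpha/\beta>1$. From $B^2\le AC$ we get $(A+B)^2\le A(A+2B+C)$. Hence

$$A+B\le A/\beta\le2\alpha rG .$$

Substituting in (12) gives

$$G^+\le\big[1-\alpha+r(r-1)\big]G=\big[r^2(1-\beta)-(r-1)(1-\alpha)\big]G\le r^2(1-\beta)G .$$

This is (11) for $\sigma=\beta$.

Finally, $(1-\sigma)/\sigma^2$ is decreasing on $(0,1]$, so (11) holds for all smaller $\sigma$. This completes the proof.

The following proposition is our main result.

**Proposition 3.** *Under Assumptions 1 and 2, the algorithm is well defined for every $f^0\in X$, and its iterates stay in $X$ and satisfy*

$$\tfrac12\|f^n-f^*\|^2\le G_n\le(1+\Lambda)^2\Big(\frac{\Lambda}{1+\Lambda}\Big)^nG_0 .\tag{13}$$

*Here $\Lambda=\ell^2$, and $\Lambda=\ell$ if Assumption 3 also holds. The same is true for any trial steps as in Remark 1.*

**Proof.** We show by induction that

$$f^n\in X,\qquad \frac1{1+\Lambda}\le\tau_n\le\alpha_n\le1,\qquad \alpha_n^2G_n\le E_n .\tag{14}$$

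This holds for $n=0$, since $\Lambda\ge1$. Suppose it holds for $n$ and that $G_n>0$. Then $f^{n+1}\in X$ by convexity, and $\tau_{n+1}\ge1/(1+\Lambda)$ by Proposition 1. Since $\tau_{n+1}\le\min\{\alpha_n,\beta_{n+1}\}$, Proposition 2 yields

$$\tau_{n+1}^2G_{n+1}\le(1-\tau_{n+1})E_n=E_{n+1}.$$

So the cap in (9) is at least $\tau_{n+1}$, and so is the trial step. Thus $\tau_{n+1}\le\alpha_{n+1}\le1$. The last part of (14) follows from (9).

Now (14) gives $G_n\le E_n/\tau_n^2$, and $E_n\le(\Lambda/(1+\Lambda))^nG_0$. Together with (7), this proves (13).

In particular, $G_n\le\varepsilon$ once $n\ge(1+\Lambda)\ln[(1+\Lambda)^2G_0/\varepsilon]$.

We next show that the cap eventually stops acting when the costs are symmetric at the equilibrium.

**Assumption 4.** *The costs are $C^1$ near $f^*$, and $H=\nabla c(f^*)$ satisfies $u^{\mathsf T}Hv=v^{\mathsf T}Hu$ for $u,v\in V$.*

Give $V$ the inner product $\langle u,v\rangle=u^{\mathsf T}\nabla^2h(f^*)v$, with norm $|\cdot|$. Define $M:V\to V$ by $\langle u,Mv\rangle=u^{\mathsf T}Hv$. Then $M$ is self-adjoint and, by monotonicity, positive semidefinite. The operator $S=I+M$ is the linearization of $T$ at $f^*$. Let $\kappa$ be its condition number, and let $b(g)=\langle g,Sg\rangle/|Sg|^2$.

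The following linear estimate adapts the componentwise induction of Raydan (1993), Dai and Liao (2002) and Li and Sun (2021).

**Proposition 4.** *Let Assumption 4 hold, and let $g_{k+1}=(I-\hat\alpha_kS)g_k$. Suppose that $0<\tau\le\hat\alpha_k\le1$ for all $k$, and that $\hat\alpha_{k+1}\le b(g_k)$ whenever $g_k\neq0$. Then $\limsup_k|g_k|^{1/k}\le1-\tau$.*

**Proof.** Fix $\rho\in(1-\tau,1)$. Let $1\le\lambda_1<\dots<\lambda_p$ be the eigenvalues of $S$. Let $u_{i,k}$ be the norm of the component of $g_k$ in the $i$th eigenspace. We prove $u_{i,k}=O(\rho^k)$ by induction on $i$.

If $u_{i,k}>0$, then

$$\lambda_ib(g_k)=\frac{\sum_j\lambda_i\lambda_ju_{j,k}^2}{\sum_j\lambda_j^2u_{j,k}^2}\le1+\frac{\sum_{j<i}u_{j,k}^2}{u_{i,k}^2}.$$

By the induction hypothesis, there is $R>0$ such that $u_{i,k}>R\rho^k$ implies $\lambda_i\hat\alpha_{k+1}\le1+\rho$. Also $\lambda_i\hat\alpha_{k+1}\ge\tau>1-\rho$. So in that case $u_{i,k+2}\le\rho\,u_{i,k+1}$.

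In the other case, $u_{i,k+2}\le\lambda_p^2u_{i,k}\le\lambda_p^2R\rho^k$. Hence, for every $k$,

$$\frac{u_{i,k+2}}{\rho^{k+2}}\le\max\Big\{\frac{u_{i,k+1}}{\rho^{k+1}},\ \frac{\lambda_p^2R}{\rho^2}\Big\}.$$

Thus $u_{i,k}/\rho^k$ is bounded. Letting $\rho\downarrow1-\tau$ completes the proof.

**Proposition 5.** *Let Assumptions 1, 2 and 4 hold, and run the algorithm with rule (9) and zero tolerance. If it does not terminate, then $\alpha_n=\beta_n$ for all large $n$, and*

$$\limsup_{n\to\infty}\|f^n-f^*\|^{1/n}\le\frac{\kappa-1}{\kappa+1}.$$

**Proof.** *Linearization.* Proposition 3 and the bound $\|F^n-f^n\|^2\le2G_n$ show that $f^n\to f^*$ and $F^n\to f^*$. Subtract (6) at $f^n$ from (6) at $f^{n+1}$. This gives

$$u^{\mathsf T}\bar W_n(F^{n+1}-F^n)=-u^{\mathsf T}\bar H_ns^n\qquad(u\in V),$$

where the averaged derivatives satisfy $\bar W_n\to\nabla^2h(f^*)$ and $\bar H_n\to H$. Hence $F^{n+1}-F^n=-Ms^n+o(|s^n|)$, and

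$$T^{n+1}=(I-\alpha_nS)T^n+o(|T^n|).\tag{15}$$

By (10), we have $2G_n=(1+o(1))|T^n|^2$ and $A_n=(1+o(1))|s^n|^2$. Similarly,

$$C_n=|Ms^n|^2+o(|s^n|^2),\qquad (c^{n+1}-c^n)^{\mathsf T}s^n=\langle s^n,Ms^n\rangle+o(|s^n|^2).$$

The Cauchy-Schwarz inequality then gives $B_n=\langle s^n,Ms^n\rangle+o(|s^n|^2)$. Therefore

$$\beta_{n+1}=b(T^n)+o(1).\tag{16}$$

*Limit orbits.* By (15), the ratios $|T^{n+1}|/|T^n|$ are bounded. So every sequence $n_j\to\infty$ has a subsequence along which, for each $k\ge0$,

$$T^{n_j+k}/|T^{n_j}|\to g_k,\qquad \alpha_{n_j+k}\to\hat\alpha_k .$$

Call $(g_k,\hat\alpha_k)$ a limit orbit. We claim that if $0<\rho<1$ and every limit orbit has $\limsup_k|g_k|^{1/k}<\rho$, then $\limsup_n|T^n|^{1/n}\le\rho$.

Indeed, there must be an $N$ such that each $n\ge N$ admits some $k\in\{1,\dots,N\}$ with $|T^{n+k}|\le\rho^k|T^n|$. Otherwise there are $n_j\ge j$ with $|T^{n_j+k}|>\rho^k|T^{n_j}|$ for $1\le k\le j$. These produce a limit orbit with $|g_k|\ge\rho^k$ for all $k$, a contradiction. Chaining these blocks, and using the bounded ratios within each block, proves the claim.

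*The cap becomes inactive.* Let $\tau=\lim\tau_n\in(0,\frac12]$. By (9) and (14)–(16), every limit orbit satisfies the hypotheses of Proposition 4. The claim therefore gives

$$\limsup_nG_n^{1/n}\le(1-\tau)^2<1-\tau=\lim_nE_n^{1/n}.$$

Hence $G_n\le E_n$ for all large $n$, and then $\alpha_n=\beta_n$.

*The rate.* By (16), every limit orbit now satisfies $\hat\alpha_{k+1}=b(g_k)$ whenever $g_k\ne0$. The linear rate theorem of Section 2 and the claim give $\limsup_n|T^n|^{1/n}\le(\kappa-1)/(\kappa+1)$. Inequality (7) and $2G_n\sim|T^n|^2$ complete the proof.

**Remark 2.** On the linearized problem, $(\kappa-1)/(\kappa+1)$ is the factor of the best constant step size. Choosing that step requires the extreme eigenvalues of $S$, which the algorithm does not use.

## 5. Analytical Examples

All three examples are MNL models with $\theta=1$ and affine costs.

### 5.1. Optimality of the linear factor

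**Proposition 6.** *For every $\ell\ge1$ there is an MNL model that satisfies Assumptions 1 and 2, with the norm (5) and constant $\ell$, and has the following property. For every $f^0\ne f^*$ and every sequence of real step sizes that keeps (1) in $X$,*

$$\limsup_{n\to\infty}G_n^{1/n}\ge\frac{\ell^2}{1+\ell^2}.$$

**Proof.** Take two O-D pairs, each with demand 2 and two parallel links. Write $f^w_1=1+z_w$ and $f^w_2=1-z_w$. Let the costs be

$$c^1_1=\ell f^2_1,\qquad c^1_2=\ell f^2_2,\qquad c^2_1=\ell f^1_2,\qquad c^2_2=\ell f^1_1 .$$

Here superscripts denote the O-D pair. If $u\in V$ has coordinates $\zeta$, then

$$\|u\|^2=2\|\zeta\|_2^2,\qquad \Delta c^{\mathsf T}u=2\ell(\zeta_1\Delta z_2-\zeta_2\Delta z_1).$$

Thus $\Delta c^{\mathsf T}\Delta f=0$ and $\|\Delta c\|_*=\ell\|\Delta f\|$. The equilibrium is $z=0$, and

$$T(z)=\big(z_1+\tanh(\ell z_2),\ z_2-\tanh(\ell z_1)\big).$$

Whatever the step size, the iterate after $z\ne0$ lies on the line through $z$ with direction $T(z)$. The distance from the origin to this line is

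$$\frac{z_1\tanh(\ell z_1)+z_2\tanh(\ell z_2)}{\|T(z)\|_2}.$$

This distance is positive, and it equals $(\ell/\sqrt{1+\ell^2}+o(1))\|z\|_2$ as $z\to0$. So the iteration never reaches the equilibrium.

If $z^n\to0$, then $\liminf_n\|z^{n+1}\|_2/\|z^n\|_2\ge\ell/\sqrt{1+\ell^2}$. Otherwise $\limsup_n\|z^n\|_2^{1/n}=1$. Since $G_n\ge\|z^n\|_2^2$ by (7), the proof is complete.

Propositions 3 and 6 show that the optimal worst-case factor for iteration (1) is exactly $\ell^2/(1+\ell^2)$. A rule that knows $\ell$, or performs an exact line search, cannot improve on it.

### 5.2. A cycle of the unmodified BB steps

The four-point cycle of Burdakov et al. (2019) can be realized on a network. Take one O-D pair with demand 2 and two parallel links, each with cost $\lambda x$ at flow $x$. With flows $1\pm z$, the residual is $T(z)=z+\tanh(\lambda z)$, and both steps in (2) give the secant method.

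Let $\phi=(1+\sqrt5)/2$, and put

$$v=\frac{\phi\tanh1-\tanh\phi^3}{\phi^2}\approx0.089,\qquad u=\phi^3v\approx0.377,\qquad\lambda=\frac1v\approx11.25 .$$

Since $\phi^3-\phi=\phi^2$, we have $T(u)=\phi T(v)$. The secant through $v$ and $-u$ therefore vanishes at $-v$, and the secant through $-u$ and $-v$ vanishes at $u$. As $T$ is odd, the iterates cycle through $v,-u,-v,u$ when $z^0=v$ and $\alpha_0=(u+v)/T(v)\approx0.547$.

All the steps lie in $(0,1)$, so clipping to $[0,1]$ does not help. With $h(z)=z^2/2$ and $c=-F$, step (8) is also the secant step. Hence the cap cannot be dropped from Proposition 3 in its stated generality.

### 5.3. A residual that is not monotone

Take two O-D pairs with demands 16 and 4. Each has a private link of constant cost 30, and both can instead use one shared link of cost $3x$. Let $z_1,z_2$ be their flows on the shared link. The equilibrium is $(8,2)$, where

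$$\nabla T=\begin{pmatrix}13&12\\3&4\end{pmatrix},\qquad (1,-2)\,\nabla T\,(1,-2)^{\mathsf T}=-1 .$$

Euclidean inner products of path flow changes are twice those in $z$. So $T$ is not monotone in the path flows.

Since $\nabla T$ is invertible, there are starting points arbitrarily close to the equilibrium whose residual is parallel to $(1,-2)$. From those close enough, both steps in (2) are negative. Thus the positivity of the steps and the strong monotonicity asserted in Propositions 1 and 2 of Du et al. (2021) need additional hypotheses. The loading is monotone decreasing in the costs, but composing it with monotone costs need not preserve this property. Our Propositions 3 and 5 both apply to this network.

## 6. Extensions

In Sections 6.1 and 6.2, all norms are Euclidean and $T$ satisfies (3) on $X$. We assume one of two settings:

- $X=\mathbb R^d$;
- $X$ is closed and convex, $F(X)\subset X$, and $\eta\ge1$.

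The first step is any $\alpha_0\in(0,1]$. All later steps lie in $(0,1/\eta]$, so the iterates are feasible. A unique zero $f^*$ exists, because $I-\alpha T$ is a contraction of $X$ for small $\alpha>0$. Moreover, $\|f^n-f^*\|\le\|T^n\|/\eta$. The iteration stops if $T^n=0$.

### 6.1. Strongly monotone residuals with an arbitrary ratio

The cap can also adapt to an unknown modulus $\eta$. Let $\beta_{n+1}=s^{\mathsf T}y/\|y\|^2$ and $\xi_{n+1}=s^{\mathsf T}y/\|s\|^2$. For $n\ge1$, put

$$\tau_n=\min_{1\le k\le n}\beta_k,\qquad\nu_n=\min_{1\le k\le n}\xi_k,\qquad \alpha_n=\min\big\{\beta_n,\sqrt{E_n}/\|T^n\|\big\},$$

where $E_1=\beta_1^2\|T^1\|^2$ and $E_{n+1}=(1-\nu_{n+1}\tau_{n+1})E_n$.

**Proposition 7.** *For every ratio $L/\eta$ and all $n\ge1$, this rule gives*

$$\|T^n\|^2\le(L/\eta)^4\,(1-\eta^2/L^2)^{n-1}\|T^1\|^2 .$$

*No step size rule for (1) can guarantee a smaller factor under (3).*

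**Proof.** By (3) and the Cauchy-Schwarz inequality, $\eta/L^2\le\beta_k\le1/\eta$, $\xi_k\ge\eta$ and $\beta_k\xi_k\le1$.

For $n\ge1$, write $\alpha=\alpha_n$, omit the index $n+1$ on $\beta,\xi,\nu$, and put $r=\alpha/\beta$. Then $\alpha\nu\le\beta_n\xi_n\le1$ and $\alpha\xi\le r$. Expanding $\|T^n+y\|^2$ gives

$$\|T^{n+1}\|^2=\big[1-\alpha\xi+\alpha\xi(r-1)\big]\|T^n\|^2 .$$

If $r\le1$, the bracket is at most $1-\nu\alpha$. If $r>1$, it is at most $1-\nu\alpha+r(r-1)\le r^2(1-\nu\beta)$. Hence

$$\sigma^2\|T^{n+1}\|^2\le(1-\nu\sigma)\alpha^2\|T^n\|^2\qquad(0<\sigma\le\min\{\alpha,\beta\}).$$

The induction of Proposition 3, started at $n=1$, now gives $\tau_n\le\alpha_n$ and $\tau_n^2\|T^n\|^2\le E_n$. The bound follows from $\nu_n\tau_n\ge\eta^2/L^2$ and $\beta_1/\tau_n\le L^2/\eta^2$.

For optimality, take $T(z)=\lambda z$ on $\mathbb C$, with $\lambda=\eta+i\sqrt{L^2-\eta^2}$. Every real $\alpha$ satisfies $|1-\alpha\lambda|^2\ge1-\eta^2/L^2$. This completes the proof.

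### 6.2. The unmodified BB steps

Let $K_*\approx3.148$ be the real root of $(K-1)^3=K^2$.

**Proposition 8.** *(a) BB2 converges linearly from every start if $L/\eta<\sqrt2$, and it can fail to converge if $L/\eta\ge\sqrt2$.*

*(b) BB1 converges linearly from every start if $L/\eta<\sqrt{K_*}\approx1.774$.*

**Proof.** (a) For $n\ge1$ we have $\alpha_n\in[1/L,1/\eta]$. As in Du et al. (2021),

$$\|T^{n+1}\|^2\le(1-2\alpha_n\eta+\alpha_n^2L^2)\|T^n\|^2 .$$

The factor is convex in $\alpha_n$, so it is at most $\max\{L^2/\eta^2-1,\ 2-2\eta/L\}<1$.

Conversely, let $F(z)=-iz$ on the closed unit disk of $\mathbb C$. Then (3) holds with $\eta=1$ and any $L\ge\sqrt2$. Every BB2 step equals 1, so $|z^n|$ is a positive constant for $n\ge1$ whenever $z^0\ne0$.

(b) Rescale $T$ and the steps so that $\eta=1$. Put $K=\max\{2,L^2\}<K_*$. For $n\ge1$ the steps lie in $[1/K,1]$, so $t=\alpha_{n+1}/\alpha_n\in[1/K,K]$. Since $s^{\mathsf T}y=\alpha_{n+1}\|y\|^2$,

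$$\|T^{n+1}\|^2=\|T^n\|^2+(1-2t)\|y\|^2 .$$

By (3),

$$\frac{\|T^n\|^2}{Kt}\le\frac{\|s\|^2}{\alpha_{n+1}}\le\|y\|^2\le K\|T^n\|^2 .$$

Let $U_n=\alpha_n^{2/3}\|T^n\|^2$. Then $U_{n+1}\le\psi(t)U_n$, where

$$\psi(t)=\begin{cases}t^{2/3}(1+K-2Kt),&1/K\le t\le1/2,\\ t^{2/3}\big(1-2/K+1/(Kt)\big),&1/2\le t\le K.\end{cases}$$

The two branches agree at $t=1/2$. The first decreases for $t\ge(1+K)/(5K)$, and this covers its whole interval because $K\le4$. The derivative of the second has the sign of $2(K-2)t-1$, so its maximum is at an endpoint.

Consequently $\psi(t)\le\max\{\psi(1/K),\psi(K)\}=\max\{\rho,\rho^2\}$, where $\rho=(K-1)K^{-2/3}<1$. Thus $\|T^n\|^2\le K^{2/3}\rho^{\,n-1}\|T^1\|^2$. This completes the proof.

### 6.3. Dynamic SUE models

Du et al. (2021, Section 6.3) discuss combined departure time and path choice, with dispersion parameters $0<\theta_t\le\theta$. This model has the entropy (4), with departure intervals as nests, dispersion $\theta_t$, unit inclusion coefficients and $\mu=\theta_t/\theta$. Dynamic path costs are generally asymmetric, and Proposition 3 allows this. It therefore gives global linear convergence whenever the dynamic network loading produces monotone Lipschitz costs.

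## 7. Concluding Remarks

We replaced the Euclidean BB quotient by an entropic one and capped it using the smallest BB step seen so far. For the MNL and CNL models with monotone $\ell$-Lipschitz costs, $\ell\ge1$, the resulting algorithm converges globally without a line search. Its linear factor is optimal among all step size rules along the standard direction. When the costs are smooth near the equilibrium and symmetric there, only finitely many steps are capped.

Several questions remain open. We do not claim that the threshold 1.774 for the unmodified BB1 step is sharp, or that the factor $\ell/(1+\ell)$ for cocoercive costs is optimal. The analysis assumes exact loading and a fixed path set. We have not run numerical experiments, so the practical cost of the cap should still be measured on networks such as Winnipeg and Chicago Sketch.
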